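# STOCHASTIC SIMULATION ON MULTIGRAPHS WITH ARBITRARY DEGREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every degree sequence, the switch walk for the uniform distribution on multigraphs is shown to have relaxation time equal to the squared diameter of the state space, up to factors polynomial in the number of vertices. Its heat-bath version converges in time polynomial in the number of vertices and the logarithm of the degrees. These results follow from a bound for every Markov basis of a nonnegative integer matrix with column sums one or two. The bound is polynomial in the dimension and the number of moves when a repair constant of the matrix stays bounded. Related bounds are given for annealing with separable convex objective functions. The exponents are explicit but large.

**Key words.** Markov bases, eigenvalues, multigraphs, annealing, integer optimization

**AMS subject classifications.** 60J10, 68W20, 90C10

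## 1. Introduction

We study the Diaconis–Sturmfels walk [11] on $S=\{x\in Z_+^d: Ax=b\}$ when the dimension $d$ and the entries of $b$ may both be large.

Dinwoodie [12] showed that for the uniform distribution, the walk with $m$ moves has spectral gap $\gamma$ satisfying $1/\gamma\le m|S|^2$. This bound is usually exponential in $d$. He singled out multigraphs with given vertex degrees as a case where it would not be useful. The expected answer, known for various families in fixed dimension [10], [25], is the squared diameter of $S$.

Our main result is Theorem 3.1. Suppose $A$ is nonnegative with column sums 1 or 2, and let $D\ge1$ be the diameter of $S$ in the maximum norm. Then for every Markov basis and every $b$,
$$1/\gamma\le m\,(3d)^{400\kappa}D^2 .$$
Here $\kappa$ is the number of unit changes needed to repair each unit of violation of the constraints. The factor $D^2$ is necessary for every $b$. For the heat-bath walk it is replaced by $1+\log_2D$.

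For multigraphs $\kappa\le3$, so this settles Dinwoodie's example with no condition on the degrees. The constant is also bounded when a bounded number of edges at each vertex are forbidden, for two-way tables, and for degree inequalities on an arbitrary graph. With column sums 3 the walk can be exponentially slow. For annealing with a separable convex objective, section 4 replaces the factor $e^{\beta h}|S|^3$ of [12], where $h$ is the range of the objective, by one whose dependence on $\beta$ involves only the largest slope.

We know of no earlier polynomial bound for uniform multigraphs with arbitrary degrees. Sparse degree sequences are treated in [2], and the lack of mixing bounds is discussed in [7]. Heat-bath walks were analyzed in fixed dimension in [23], and for tables with a fixed number of rows in [8]. Polynomial algorithms for tables with arbitrary margins appear in [18], and tables and network flows with log-concave weights are treated in [5]. Those constraints are bipartite or directed. The recent theorems on binary matrices [14], simple graphs [19], perfect matchings [20] and Holant measures [3] concern 0–1 variables. Uniform multigraphs have both odd cycles and unbounded multiplicities.

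The proof adapts several earlier ideas.

- Moving a single disagreement through a graph is the recursive coupling of Chen and Gu [6] for 0–1 variables. With multiplicities, an odd cycle can send the disagreement across one edge twice. Lemma 2.4 overcomes this; its first case is a bisection in the spirit of [17].
- Poincaré inequalities are obtained from couplings of conditional distributions in [4].
- Penalized constraints are used in [5], and bounded repair is the strong stability of [1].
- Tables are generated lowest bit first in [9]. We use that order to decompose the variance.

We now fix notation. The matrix $A$ is $r\times d$ with integer columns $a_i$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\mathbf e_i$ is a unit vector. A *box* is a product of finite intervals of integers, and its *side* is the largest number of points in one of them. Two points are *adjacent* if $\|x-x'\|=1$. Write $g\sqsubseteq z$ if $g_iz_i\ge0$ and $|g_i|\le|z_i|$ for all $i$. Call $z$ *irreducible* if no nonzero integer vector $g\sqsubseteq z$ has $Ag=0$. A *log-concave weight* is a product $w(x)=\prod w_i(x_i)$, where each $w_i$ is positive and log-concave on a finite interval and zero elsewhere.

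## 2. The algorithm with penalties

In this section $A$ may have negative entries, and we assume only that $\|a_i\|\le2$ for all $i$. Let $\Psi(y)=\prod_{v=1}^r\psi_v(y_v)$, where each $\psi_v:Z\to(0,\infty)$ is log-concave and
$$R^{-1}\le \psi_v(t+1)/\psi_v(t)\le R .$$
For a log-concave weight $w$ and $\delta\in Z^r$, let $\mu_{w,\delta}$ be the distribution proportional to $w(x)\Psi(Ax+\delta)$. Then
$$\mu_{w,\delta}\le R^{2\|\delta\|}\mu_{w,0}. \tag{2.1}$$
We will estimate the gap of the Metropolis chain for $\mu_{w,0}$ with moves $\pm\mathbf e_i$. The first two lemmas are auxiliary, and no novelty is claimed for them.

We use the classical decomposition into trails. Write $a_i=\alpha_i+\alpha_i'$, where each summand is zero or a signed unit vector. An integer vector $z$ is a sum of $\|z\|$ *units* $\pm\mathbf e_i$, and such a unit has two *ends*, $\pm\alpha_i$ and $\pm\alpha'_i$. Pair off ends with sum zero for as long as possible. This links the units into open and closed *trails*. The image under $A$ of a stretch of consecutive units is the sum of its two outer ends.

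**LEMMA 2.1.** *Every integer $z$ with $Az=0$ is a sum of integer vectors $g\sqsubseteq z$ with $Ag=0$ and $\|g\|_\infty\le2$. Every irreducible $z$ satisfies $\|z\|_\infty\le2\|Az\|$.*

*Proof.* For the first claim it suffices to treat a $\sqsubseteq$-minimal nonzero kernel vector $z$. All its ends are paired, and by minimality there is just one closed trail. If $|z_i|\ge3$, two units of coordinate $i$ are entered at the same end. The stretch from one of them up to, but not including, the other has image zero. This contradicts minimality.

For the second claim, apply the first to the kernel vector $(z,Az)$ of $[A,-I]$. Each nonzero summand $(g,Ag)$ has $Ag\ne0$ by irreducibility, so there are at most $\|Az\|$ of them. $\square$

Next we condition on the sum of two samples, the device behind the encoding in [15]. For a box $Q$, let $s_Q$ be the sum of its least and greatest points. The function $t\mapsto w_i(t)w_i(s-t)$ is unimodal and symmetric about $s/2$. It is therefore a nonnegative combination of indicators of intervals centered at $s/2$. Taking products gives constants $c_Q\ge0$, indexed by the boxes in the support of $w$, such that
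$$w(x)w(y)=\sum_Q c_Q\,\mathbf 1\{x\in Q,\ x+y=s_Q\}. \tag{2.2}$$

**LEMMA 2.2.** *Let $\nu$ and $\nu'$ be the distributions proportional to a log-concave weight $w$ on $\{Ax=b\}$ and $\{Ax=b'\}$, both sets having positive weight. Then $\nu$ and $\nu'$ have a coupling $(X,X')$ with $X'-X$ irreducible.*

*Proof.* By (2.2), $\nu\otimes\nu'$ is a mixture of the laws of $(X,s_Q-X)$, where $As_Q=b+b'$ and $X$ is uniform on $Q\cap\{Ax=b\}$. Here $s_Q-X$ is uniform on $Q\cap\{Ax=b'\}$. Thus $(\nu,\nu')$ is a mixture, with common coefficients, of the corresponding pairs for the weights $\mathbf 1_Q$. It suffices to treat $w=\mathbf 1_B$ for a box $B$, and we use induction on $|B|$.

Suppose $\nu$ is concentrated at one point $x$. Then any coupling will do, because a nonzero kernel vector $g\sqsubseteq X'-x$ would give a second point $x+g$. Otherwise the sum of two independent samples is not constant, so the coefficient of $Q=B$ in the mixture is less than one. Subtracting that term and renormalizing expresses $(\nu,\nu')$ as a mixture over smaller boxes. $\square$

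Odd cycles can make a marginal distribution oscillate with parity. The next lemma shows that it nevertheless has no deep valleys.

**LEMMA 2.3.** *Let $\mu=\mu_{\mathbf 1_B,0}$ for a box $B$, and let $Z_t=\mu\{x_i=t\}$. If $j\le t<k$ lie in the $i$th interval of $B$, then*
$$\min\{Z_j,Z_k\}\le Z_t+Z_{t+1}\le2R^2Z_t .$$

*Proof.* The second inequality follows from $\|a_i\|\le2$. For the first we may assume $j<t$ and $t+1<k$. Let $w$ be the indicator of $B\cap\{j\le x_i\le k-1\}$, and let $X\sim\mu_{w,0}$ and $X'\sim\mu_{w,a_i}$. For $j\le u<k$, the probabilities of $X_i=u$ and $X'_i=u$ are proportional to $Z_u$ and $Z_{u+1}$, respectively.

The vectors $(X,AX)$ and $(X',AX'+a_i)$ have the weight $w(x)\Psi(y)$, with $y$ in a large box, conditioned on $Ax-y=0$ and on $Ax-y=-a_i$. By Lemma 2.2 for $[A,-I]$, they can be coupled so that the second minus the first is an irreducible vector $z$. Now $z+\mathbf e_i$ is in the kernel of $[A,-I]$. If $z_i\ge2$, any nonzero summand of $z+\mathbf e_i$ from Lemma 2.1 satisfies $g\sqsubseteq z$, which is impossible.

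Hence $X_i'\le X_i+1$, and so $P\{X'_i\ge t+1\}\le P\{X_i\ge t\}$. In terms of odds,
$$\frac{Z_{t+2}+\dots+Z_k}{Z_{j+1}+\dots+Z_{t+1}}\le\frac{Z_t+\dots+Z_{k-1}}{Z_j+\dots+Z_{t-1}} .$$
If both $Z_j$ and $Z_k$ exceeded $Z_t+Z_{t+1}$, the left side would have the larger numerator and the smaller denominator. $\square$

We come to the main step. A *window* is a function $p:Z\to[0,1]$ whose support is a nonempty finite interval, and which equals 1 there except possibly at the two endpoints. Windows are log-concave. For a positive function $Y$ on $Z$, let $[pY]$ be the distribution proportional to $pY$.

**LEMMA 2.4.** *Let $p$ be a window with at least two points in its support, and let $Y,Y'$ be any positive functions. Suppose the mean of $[pY']$ is at least that of $[pY]$. Then there are finitely many windows $p_j$ with supports properly contained in that of $p$, shifts $\epsilon_j\in\{0,1\}$, and probabilities $\pi_j>0$ such that*
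$$[pY]=\sum_j\pi_j\,[p_jY],\qquad [pY']=\sum_j\pi_j\,[p_j(\cdot-\epsilon_j)Y'] .$$

*Proof.* Let the support be $\{0,\dots,U\}$. Scale $Y$ and $Y'$ so that $\nu_t=p(t)Y(t)$ and $\nu'_t=p(t)Y'(t)$ each sum to one, and let $F,F'$ be their distribution functions. Put $H_t=F(t)-F'(t)$ for $0\le t<U$. The hypothesis says that $\sum H_t\ge0$.

*Case 1: some $H_t\le0$.* The piecewise linear interpolation of $H$ then vanishes at some real $\xi\in[0,U-1]$. Let $\theta(t)=\min\{1,\max\{0,\xi+1-t\}\}$. Then $\sum\theta(t)\nu_t=\sum\theta(t)\nu'_t$. The two windows $p\theta$ and $p(1-\theta)$, with zero shifts, give the result.

*Case 2: all $H_t>0$.* Put $G_t=F(t)-F'(t+1)$ for $-1\le t<U$, with positive and negative parts $G_t^\pm$. Then $G_{-1}=-\nu'_0<0$ and $G_{U-1}=-\nu_U<0$. For $0\le t<U$,
$$\nu_t=H_t-G_{t-1},\qquad \nu'_{t+1}=H_t-G_t .$$
For each such $t$ we find $q_t\in[0,1]$ and $\zeta_t\ge0$ with
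$$H_t-G_{t-1}^+=q_tY(t)+\zeta_t,\qquad H_t-G_t^+=q_tY'(t+1)+\zeta_t. \tag{2.3}$$

- If $G_{t-1},G_t\le0$, take $q_t=0$ and $\zeta_t=H_t$.
- If $G_{t-1},G_t>0$, then $1\le t\le U-2$, so $p(t)=p(t+1)=1$. Take $q_t=1$ and $\zeta_t=0$.
- If $G_{t-1}\le0<G_t$, then $p(t+1)=1$ and $Y'(t+1)=\nu'_{t+1}<H_t\le\nu_t\le Y(t)$. Choose $q_t\in(0,1]$ with $H_t=q_tY(t)+(1-q_t)Y'(t+1)$, and take $\zeta_t=(1-q_t)Y'(t+1)$.
- If $G_t\le0<G_{t-1}$, then $p(t)=1$ and $Y(t)=\nu_t<H_t\le\nu'_{t+1}\le Y'(t+1)$. Choose $q_t\in(0,1]$ with $H_t=q_tY'(t+1)+(1-q_t)Y(t)$, and take $\zeta_t=(1-q_t)Y(t)$.

It follows that
$$\nu_t=G_{t-1}^-+\zeta_t+q_tY(t),\qquad \nu'_{t+1}=G_t^-+\zeta_t+q_tY'(t+1).$$
Use the one-point window at $t$ with shift 0 and probability $G^-_{t-1}$, for $0\le t\le U$. This also accounts for $\nu'_0$ and $\nu_U$. Use it again with shift 1 and probability $\zeta_t$, for $0\le t<U$. Omit terms of probability zero.

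The terms in $q$ remain. For each maximal run $k\le t<l$ on which $G_t>0$, the restriction of $q$ to $[k,l]\subset[0,U-1]$ is a window. These windows have disjoint supports and sum to $q$. By (2.3),
$$\sum_{t=k}^l q_t\,\big(Y(t)-Y'(t+1)\big)=G_l^+-G_{k-1}^+=0 .$$
So each of them, with shift 1, carries the same mass in both distributions. $\square$

For a function $\phi$ on a box $B$, let $|\nabla\phi|(x)$ be the maximum of $|\phi(x')-\phi(x)|$ over $x'\in B$ adjacent to $x$, or zero if there is none. For a product of windows $w$, let $N(w)=\sum_i(|\operatorname{supp}w_i|-1)$.

**PROPOSITION 2.1.** *Let $w$ be a product of windows supported in $B$. If $\|\delta\|\le1$, then*
$$|\mu_{w,\delta}(\phi)-\mu_{w,0}(\phi)|\le R^2N(w)\,\mu_{w,0}(|\nabla\phi|).$$
*If $\|\delta\|\le2$, the same holds with $2R^4$ in place of $R^2$.*

*Proof.* We use induction on $N(w)$. We may assume $\delta=\eta\mathbf e_v$ with $\eta=\pm1$. Write $\mu=\mu_{w,0}$ and $\mu'=\mu_{w,\delta}$. If every coordinate $i$ with $A_{vi}\ne0$ has a one-point window, then $\mu'=\mu$. This covers $N(w)=0$.

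Otherwise, log-concavity of $\psi_v$ makes $\mu'/\mu$ a nonincreasing function of $\eta(Ax)_v$. So the mean of $\eta(Ax)_v$ is no larger under $\mu'$ than under $\mu$. Hence there is a coordinate $i$, with $A_{vi}\neq0$ and at least two points in its window, such that
$$\mu'(\sigma x_i)\ge\mu(\sigma x_i),\qquad \sigma=-\operatorname{sign}(\eta A_{vi}).$$

Apply Lemma 2.4 to the two laws of $\sigma x_i$. The conditional law of the other coordinates given $x_i$ does not depend on the $i$th window. Therefore
$$\mu=\sum_j\pi_j\,\mu_{w^j,0},\qquad \mu'=\sum_j\pi_j\,\mu_{w^j(\cdot-c_j),\delta},\qquad c_j=\epsilon_j\sigma\mathbf e_i ,$$
where each $w^j$ is a product of windows with $N(w^j)<N(w)$. All these measures are supported in $B$.

The $j$th component of $\mu'$ is the translate by $c_j$ of $\mu_{w^j,\delta_j}$, where $\delta_j=\delta+Ac_j$. By the choice of $\sigma$,
$$\|\delta+\sigma a_i\|=\|a_i\|-1\le1 .$$
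So $\|\delta_j\|\le1$, and there is still at most one disagreement. Now
$$\mu'(\phi)-\mu(\phi)=\sum_j\pi_j\Big\{\mu_{w^j,\delta_j}\big(\phi(\cdot+c_j)-\phi\big)+\big[\mu_{w^j,\delta_j}(\phi)-\mu_{w^j,0}(\phi)\big]\Big\}.$$
By (2.1), the first term in braces has absolute value at most $R^2\mu_{w^j,0}(|\nabla\phi|)$. By induction, the second has absolute value at most $N(w)-1$ times this quantity. Since $\sum\pi_j\mu_{w^j,0}=\mu$, the first claim follows.

For $\delta=\delta'+\delta''$ with $\|\delta'\|=\|\delta''\|=1$, apply the first claim to $\Psi$ and to $\Psi(\cdot+\delta')$, and use (2.1). $\square$

**THEOREM 2.1.** *Suppose $\|a_i\|\le2$ for all $i$. Let $w$ be a log-concave weight whose support is a box $B$ of side at most $\ell$, and let $\mu=\mu_{w,0}$. Then for every $\phi$,*
$$\operatorname{Var}_\mu\phi\le32R^{24}d^3\ell^4\sum_{\{x,x'\}}\min\{\mu(x),\mu(x')\}\,(\phi(x)-\phi(x'))^2,$$
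*where the sum is over unordered adjacent pairs in $B$.*

*Proof.* First let $w=\mathbf 1_B$. Fix $i$, and put $\bar\phi(t)=\mu(\phi\mid x_i=t)$. Let $w^t$ be the indicator of $B\cap\{x_i=t\}$. The law $\mu(\cdot\mid x_i=t+1)$ is the translate by $\mathbf e_i$ of $\mu_{w^t,a_i}$. Since $1+2N(w^t)\le2d\ell$, Proposition 2.1 and (2.1) give
$$|\bar\phi(t+1)-\bar\phi(t)|\le2R^4d\ell\;\mu\big(|\nabla\phi|\;\big|\;x_i=t\big).$$
By Lemma 2.3, for fixed $t$,
$$\sum_{j\le t<k}Z_jZ_k\le2R^2Z_t\sum_{j\le t<k}(Z_j+Z_k)\le2R^2\ell Z_t .$$
The Cauchy–Schwarz inequality now yields
$$\begin{aligned}\operatorname{Var}_\mu\bar\phi(x_i)&=\sum_{j<k}Z_jZ_k(\bar\phi(k)-\bar\phi(j))^2\\&\le2R^2\ell^2\sum_tZ_t(\bar\phi(t+1)-\bar\phi(t))^2\le8R^{10}d^2\ell^4\mu(|\nabla\phi|^2).\end{aligned}$$
Conditioning on $x_1,\dots,x_{i-1}$ only replaces $B$ by a smaller box. Summing the $d$ martingale increments therefore gives
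$$\operatorname{Var}_\mu\phi\le8R^{10}d^3\ell^4\mu(|\nabla\phi|^2). \tag{2.4}$$

For general $w$, let $W(x)=w(x)\Psi(Ax)$, with total mass $Z$. Put $\Psi_Q(y)=\Psi(y)\Psi(As_Q-y)$. By (2.2),
$$2Z^2\operatorname{Var}_\mu\phi=\sum_Qc_Q\sum_{x\in Q}\Psi_Q(Ax)\,(\phi(x)-\phi(s_Q-x))^2 .$$
The weight $\Psi_Q(Ax)$ on $Q$ is invariant under $x\mapsto s_Q-x$. So the inner sum is at most $4\min_c\sum_{x\in Q}\Psi_Q(Ax)(\phi(x)-c)^2$. Also $\Psi_Q$ satisfies our assumptions with $R^2$ in place of $R$. By (2.4), the inner sum is at most
$$32R^{20}d^3\ell^4\sum_{(x,x')}\Psi_Q(Ax)(\phi(x)-\phi(x'))^2,$$
summed over ordered adjacent pairs in $Q$.

Finally, $\sum_{Q\ni x}c_Q\Psi_Q(Ax)=ZW(x)$ by (2.2), and $\Psi_Q(Ax)\le R^4\Psi_Q(Ax')$. Thus
$$\sum_{Q\ni x,x'}c_Q\Psi_Q(Ax)\le R^4Z\min\{W(x),W(x')\},$$
and the result follows. $\square$

## 3. The algorithm on the constraint set

In this section $A$ is nonnegative and every column sums to 1 or 2. Write $S=S_b=\{x\in Z_+^d:Ax=b\}$. The *repair constant* $\kappa$ is the least positive integer such that
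$$\min_{y\in S_b}\|x-y\|\le\kappa\,\|Ax-b\|\qquad\text{whenever }x\in Z_+^d\text{ and }S_b\ne\emptyset. \tag{3.1}$$
For a nearest $y$ the vector $y-x$ is irreducible, so $\kappa\le2d$ by Lemma 2.1. Proposition 3.1 gives bounds that do not depend on $d$.

Let $M=\{g_1,\dots,g_m\}$ be a *Markov basis*. This is a set of nonzero integer kernel vectors, no two of them opposite, such that the moves $\pm g_j$ connect every $S_b$. A Gröbner basis of the toric ideal of $A$ provides one [11].

The Metropolis chain $K_\mu$ for a distribution $\mu>0$ on $S$ chooses one of the $2m$ moves uniformly. If the move leads from $x$ to a point $y\in S$, it is accepted with probability $\min\{1,\mu(y)/\mu(x)\}$. For $|S|\ge2$ the gap is
$$\gamma=\inf_\phi\frac{\mathcal E(\phi)}{2m\operatorname{Var}_\mu\phi},\qquad \mathcal E(\phi)=\sum_{g\in M}\ \sum_{x,\,x+g\in S}\min\{\mu(x),\mu(x+g)\}\,(\phi(x+g)-\phi(x))^2 .$$

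**LEMMA 3.1.** *Let $w$ be a log-concave weight with support $\Omega=\{0,\dots,\|b\|_\infty\}^d$, such that $w(x)\le\Lambda w(x')$ for adjacent points of $\Omega$. Let $\mu$ be proportional to $w$ on $S$. For any partition of $\Omega$ into boxes of side at most $\ell$,*
$$E_\mu\operatorname{Var}_\mu(\phi\mid\text{box})\le(3d)^{364\kappa}\Lambda^{168\kappa}\ell^4\,\mathcal E(\phi).$$

*Proof.* Note that $S\subset\Omega$. Put
$$R=2(3d)^{14\kappa}\Lambda^{7\kappa},\qquad W(x)=w(x)R^{-\|Ax-b\|}.$$
Extend $\phi$ to $\Omega$ by giving $x$ the value at a nearest point $y(x)\in S$.

Let $x,x'\in\Omega$ be adjacent, and labeled so that $k=\|Ax-b\|\ge\|Ax'-b\|$. Then $k\ge1$, since $A$ has no zero column. The points $y=y(x)$ and $y'=y(x')$ satisfy $\|y-y'\|\le2\kappa k+1\le3\kappa k$.

Let $z=\min\{y,y'\}$. The Markov basis joins $y-z$ to $y'-z$ by a path in $Z_+^d$ with no repeated points. Each point $u$ of this path satisfies
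$$\|u\|\le\|Au\|=\tfrac12\big(\|A(y-z)\|+\|A(y'-z)\|\big)\le\|y-y'\|.$$
Adding $z$ gives a path from $y$ to $y'$ in $S$ that stays within distance $7\kappa k$ of $x$.

A ball of that radius has at most $(3d)^{7\kappa k}$ lattice points, and this bounds the length of the path. It also shows that a given step $\{u,u'\}$ in $S$ is used by at most $2d(3d)^{7\kappa k}$ pairs $\{x,x'\}$ with this value of $k$. For each such pair,
$$W(x)\le R^{-k}\Lambda^{7\kappa k}\min\{w(u),w(u')\}.$$
By the Cauchy–Schwarz inequality and the choice of $R$,
$$\sum_{\{x,x'\}}\min\{W(x),W(x')\}(\phi(x)-\phi(x'))^2\le2d\sum_{k\ge1}2^{-k}\;w(S)\,\mathcal E(\phi)=2d\,w(S)\,\mathcal E(\phi).$$

For each box $B$ of the partition,
$$\min_c\sum_{S\cap B}w\,(\phi-c)^2\le\min_c\sum_BW\,(\phi-c)^2 .$$
Apply Theorem 2.1 to the right side, sum over $B$, and divide by $w(S)$. The resulting constant is $64R^{24}d^4\ell^4$, which is at most the stated one. $\square$

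For the rest of this section $\mu$ is uniform on $S$. The next bound does not depend on $b$.

**LEMMA 3.2.** $\operatorname{Var}_\mu E_\mu(\phi\mid x\bmod2)\le(3d)^{374\kappa}\,\mathcal E(\phi).$

*Proof.* Given $x\bmod 2=p\in\{0,1\}^d$, we have $x=p+2y$ with $y$ uniform on $S_{(b-Ap)/2}$. Draw $p$ and $p'$ independently from the law of $x\bmod2$. The two right-hand sides $(b-Ap)/2$ and $(b-Ap')/2$ differ by at most $d$ in norm. By Lemmas 2.1 and 2.2, the corresponding uniform vectors can be coupled with $\|Y-Y'\|_\infty\le2d$. Then $X=p+2Y$ and $X'=p'+2Y'$ are each uniform on $S$, and $\|X-X'\|\le5d^2$. By Jensen's inequality,
$$\operatorname{Var}_\mu E_\mu(\phi\mid x\bmod2)\le\tfrac12E(\phi(X)-\phi(X'))^2 .$$

Partition $Z^d$ into cubes of side $\ell=10d^2$, with an independent uniform random offset. Given $X$ and $X'$, the two points are separated with probability at most $\|X-X'\|/\ell\le1/2$. So the right side is at most
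$$E\big[(\phi(X)-\phi(X'))^2;\ \text{same cube}\big]\le4E\operatorname{Var}_\mu(\phi\mid\text{cube}).$$
The last inequality follows by subtracting the mean on the cube from both values. Now apply Lemma 3.1 with $\Lambda=1$, and use $4\ell^4\le(3d)^{10}$. $\square$

The *heat-bath chain* chooses $g\in M$ uniformly and moves from $x$ to a uniform point of $S\cap(x+Zg)$. It is an average of orthogonal projections, so its eigenvalues are nonnegative. Let $\gamma_H$ be its gap.

**THEOREM 3.1.** *Let $A$ be a nonnegative integer matrix with column sums 1 or 2 and repair constant $\kappa$. Let $M$ be any Markov basis, and put $g_{\max}=\max_j\|g_j\|$. Suppose $D=\max_{x,x'\in S}\|x-x'\|_\infty\ge1$. Then for the uniform distribution on $S$,*
$$\frac{D^2}{m\,(24\kappa d\,g_{\max})^2}\le\frac1\gamma\le m\,(3d)^{400\kappa}D^2,\qquad \frac1{\gamma_H}\le m\,(3d)^{400\kappa}(1+\log_2D).$$

*Proof.* Let $\mathcal E_q$ be the form $\mathcal E$ with each move $g$ replaced by $qg$. A step $qg$ between points of $S$ consists of $q$ steps $g$ inside $S$, and each short step lies in at most $q$ long ones. Also, each point belongs to at most two long steps on a given line. Hence
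$$\mathcal E_q(\phi)\le q^2\mathcal E(\phi),\qquad \mathcal E_q(\phi)\le4\sum_{g\in M}E_\mu\operatorname{Var}_\mu(\phi\mid x+Zg)\le4m\operatorname{Var}_\mu\phi. \tag{3.2}$$

Let $J=1+\lfloor\log_2D\rfloor$, so that $x\bmod2^J$ determines $x\in S$. Given $x\bmod 2^j=p$, we have $x=p+2^jy$ with $y$ uniform on $S_{(b-Ap)/2^j}$. The next binary digits of $x$ are $y\bmod2$, and a move $g$ of $y$ is a move $2^jg$ of $x$. Applying Lemma 3.2 to each martingale increment gives
$$\operatorname{Var}_\mu\phi\le(3d)^{374\kappa}\sum_{j=0}^{J-1}\mathcal E_{2^j}(\phi).$$
By (3.2), the sum is at most $\frac43D^2\mathcal E(\phi)$. It is also at most $4mJ$ times the Dirichlet form of the heat-bath chain. Both upper bounds follow.

For the lower bound we may assume $q=\lfloor D/(6\kappa d)\rfloor\ge1$, since $\gamma\le2$. Given $x\in S$, choose $x'\in S$ with $\|x-x'\|_\infty\ge D/2$. Put $y=\lfloor x/q\rfloor$ and $y'=\lfloor x'/q\rfloor$. Then
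$$\|Ay-Ay'\|\le2d,\qquad \|y-y'\|>D/(2q)-1\ge2\kappa d .$$
By (3.1), $S_{Ay}$ contains a point other than $y$. So some move $\pm g$ can be made from $y$, and then $x\pm qg\in S$.

This holds for every $x$, so the coordinate functions satisfy $\sum_i\mathcal E_q(x_i)\ge q^2/2$. On the other hand $\sum_i\mathcal E(x_i)\le mg_{\max}^2$. By (3.2),
$$q^2/2\le4m\sum_i\operatorname{Var}_\mu x_i\le2mg_{\max}^2/\gamma .$$
Since $q\ge D/(12\kappa d)$, the lower bound follows. $\square$

**COROLLARY 3.1.** *Fix a bound on $\kappa$. Given $A$ as in Theorem 3.1, a Markov basis and one point of $S$, one can sample from $S$ within total variation distance $\varepsilon$ of uniform in time polynomial in the binary length of the input and $\log(1/\varepsilon)$. One can also estimate $|S|$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in that length and $1/\varepsilon$.*

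*Proof.* After $n$ heat-bath steps the distance is at most $|S|^{1/2}e^{-n\gamma_H}$, and $|S|\le(\|b\|_\infty+1)^d$. Each step needs only a uniform integer from an explicit interval.

For counting we use the product estimator of [16]. If $b\ne0$, every $x\in S_b$ has a coordinate at least $t=\lceil\|b\|/(2d)\rceil$. So for some $i$,
$$|S_{b-ta_i}|/|S_b|=\mu\{x_i\ge t\}\ge1/d .$$
Sampling finds an index whose ratio is at least $1/(2d)$, estimates that ratio, and supplies a point of $S_{b-ta_i}$. Replacing $b$ by $b-ta_i$ multiplies $\|b\|$ by at most $1-1/(2d)$. After $O(d\log(2+\|b\|))$ rounds we reach $S_0=\{0\}$. $\square$

It remains to bound $\kappa$. Let $\Gamma$ be a graph, possibly with loops. Let $\tau(\Gamma)$ be the largest $s$ for which there are edges $u_1v_1,\dots,u_sv_s$ such that $u_jv_l$ is not an edge whenever $j<l$. These edges give a triangular submatrix of the adjacency matrix with unit diagonal. In particular, the $u_j$ are distinct, and so are the $v_j$.

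**PROPOSITION 3.1.** *If $A$ contains the slack column $\mathbf e_v$ for every row $v$, then $\kappa\le2$. If the columns of $A$ are the vectors $\mathbf e_u+\mathbf e_v$ for the edges $uv$ of $\Gamma$, then $\kappa\le\tau(\Gamma)+1$.*

*Proof.* Let $k=\|Ax-b\|$. In the first case, while some row exceeds $b_v$, decrease by one a positive coordinate that meets that row. This lowers the total excess and does not increase $\|Ax-b\|$, so it happens at most $k$ times. At most $k$ units of slack then restore equality.

In the second case, let $y\in S_b$ be nearest to $x$, and decompose $y-x$ into trails. Subtracting a closed trail from $y$ would give a nearer point. So there are exactly $k/2$ trails, all open, and the signs of the units alternate along each.

Let the positive units of a trail be $u_1v_1,\dots,u_sv_s$, in the order and direction of travel. For $j<l$, the stretch from the $j$th through the $l$th has at least three units and has image $\mathbf e_{u_j}+\mathbf e_{v_l}$. If $u_jv_l$ were an edge, we could subtract the stretch from $y$ and add that edge. This would give a nearer point of $S_b$. Hence $s\le\tau(\Gamma)$, and each trail has at most $2\tau(\Gamma)+1$ units. $\square$

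**EXAMPLE 3.1** (Multigraphs with given degrees). *Let $S$ be the set of multigraphs on $r$ labeled vertices with degrees $b_1,\dots,b_r$. Loops may be forbidden, may count twice toward the degree, or may count once. In the last case $S$ is the set of symmetric nonnegative integer matrices with row sums $b$.*

Under the first two conventions $\tau\le2$, so $\kappa\le3$. The switches, which replace edges $uv,u'v'$ by $uv',u'v$, form a Markov basis [24, Chapters 9 and 14]. Under the third convention the loops are slack variables, so $\kappa\le2$. There the switches that exchange an edge $uv$ for loops at $u$ and $v$ form a Markov basis.

In all cases $d\le r^2$, $m\le r^4$ and $g_{\max}\le4$. Thus there is an absolute constant $C$ such that, for every degree sequence with at least two realizations,
$$r^{-C}D^2\le1/\gamma\le r^CD^2,\qquad 1/\gamma_H\le r^C(1+\log_2D).$$
Corollary 3.1 applies with the degrees written in binary.

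**EXAMPLE 3.2** (Forbidden edges). *Restrict the multigraphs to the edges of a graph $\Gamma$.*

If $\Gamma$ is a complete graph with at most $\Delta$ edges removed at each vertex, then $\tau\le\Delta+2$. If its adjacency matrix has no $t\times t$ zero submatrix, then $\tau<2t$. Two-way tables correspond to bipartite $\Gamma$. If their structural zeros contain no $t\times t$ submatrix, then $\tau<4t$, as one sees by sorting the $u_j$ by side. For fixed $\Delta$ or $t$, the upper bounds of Theorem 3.1 are polynomial in $m$, $d$ and $D$, for all margins and every Markov basis.

**EXAMPLE 3.3** (Inequality constraints). *Let $S_0=\{x\in Z_+^d:A_0x\le b\}$ with $A_0$ nonnegative, and use the moves $\pm\mathbf e_i$, as in* [12, Proposition 3.1].

Suppose the column sums are 1 or 2, so that $S_0$ is the set of integer $b$-matchings of an arbitrary graph. Delete zero rows and add slack variables. Then $\kappa\le2$, and so $1/\gamma\le(2d)^CD^2$ for an absolute constant $C$. The bound in [12] is exponential in $d$.

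This conclusion fails for column sums 3. Take a cubic bipartite expander with parts of size $s$, in which any $j\le s/2$ vertices of one part have at least $(1+c)j$ neighbors. Give $A_0$ a row for each edge and $\lambda$ copies of the incidence column of each vertex, and let $b=\mathbf 1$. A point of $S_0$ is an independent set with one of $\lambda$ labels on each member.

To move its majority from one part to the other, the walk must pass through a set with equally many vertices in each. There are at most $4^s\lambda^{2s/(2+c)}$ such points, while each majority has at least $\lambda^s$. For large fixed $\lambda$, the gap is therefore exponentially small in $d=2\lambda s$, although $D=1$.

## 4. Application to simulated annealing

Let $\mu_\beta$ be proportional to $e^{-\beta f}$. As in [12], we hold $\beta$ fixed and run the chain $X_n$ with kernel $\exp(K_{\mu_\beta}-I)$. After $n$ steps from $x$, its total variation distance from $\mu_\beta$ is at most $\mu_\beta(x)^{-1/2}e^{-n\gamma}$.

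**THEOREM 4.1.** *Let $A$, $M$ and $S$ be as in Theorem 3.1. Let $f(x)=\sum f_i(x_i)$, where each $f_i$ is convex on $\{0,\dots,\|b\|_\infty\}$ and has increments at most $L>0$ in absolute value. Then for every $\beta\ge0$,*
$$1/\gamma\le m\,(3d\,e^{\beta L})^{400\kappa}\,\|b\|_\infty^4 .$$
*If $\eta>0$, $0<\varepsilon<1$ and $\beta=2\log(d+1)/(\eta L)$, then from any starting point*
$$P\{f(X_n)>f_{\min}+\eta L\|b\|\}\le\varepsilon+(d+1)^{-\|b\|}$$
*for all $n\ge\gamma^{-1}\big[\log(1/\varepsilon)+(1+4/\eta)\|b\|\log(d+1)\big]$.*

*Proof.* The first claim is Lemma 3.1 with a single box and $\Lambda=e^{\beta L}$. Every $x\in S$ has $\|x\|\le\|b\|$, so $|S|\le(d+1)^{\|b\|}$ and $f_{\max}-f_{\min}\le2L\|b\|$. For the stated $\beta$, the event in question has stationary probability at most
$$|S|e^{-\beta\eta L\|b\|}\le(d+1)^{-\|b\|}.$$
Also $-\log\mu_\beta(x)\le(1+4/\eta)\|b\|\log(d+1)$, which gives the result. $\square$

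*Remark.* For fixed $\eta$ and $\kappa$, the number of steps is polynomial in $m$, $d$, $\|b\|$ and $\log(1/\varepsilon)$. This is an analogue, for convex costs and unbounded multiplicities, of the results on maximum matching in [15] and [21].

If the constraints are penalized rather than enforced, no condition on $\kappa$ is needed.

**THEOREM 4.2.** *Let $A$ be any integer matrix with $\|a_i\|\le2$ for all $i$. On a box of side $\ell\ge2$, let*
$$f(x)=\sum_if_i(x_i)+\sum_vh_v((Ax)_v).$$
*Suppose all the $f_i$ and $h_v$ are convex, and each $h_v$ has increments at most $L$ in absolute value on $Z$. Then the Metropolis chain for $\mu_\beta$ with moves $\pm\mathbf e_i$ satisfies*
$$1/\gamma\le64\,d^4\ell^4e^{24\beta L}.$$

*Proof.* Apply Theorem 2.1 with $w_i=e^{-\beta f_i}$, $\psi_v=e^{-\beta h_v}$ and $R=e^{\beta L}$. Each move is proposed with probability $1/(2d)$. $\square$

These are the matrices of bidirected flow, which includes network flow and general matching [22, Chapter 36]. With $h_v(t)=L|t-b_v|$ and $\beta L$ fixed, the relaxation time is polynomial in $d$ and $\ell$ for every such problem with convex costs.

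## 5. Conclusions

For multigraphs with given degrees, the squared diameter determines the relaxation time up to a polynomial in the number of vertices. Moving along whole lines reduces the dependence on the degrees to a logarithm. The proof uses only the column sums of $A$ and the repair inequality (3.1), so it does not depend on the choice of Gröbner basis.

The exponents are far too large to prescribe running times in practice, and we have not optimized them. Example 3.3 shows that the restriction on column sums is needed for inequality constraints. For equality constraints some restriction on the graph is also to be expected, since the switch walk on the perfect matchings of a bipartite graph can be irreducible and exponentially slow [13]. We have not determined exactly which graphs give polynomial bounds for all degrees, nor whether the logarithm can be removed from the bound on $1/\gamma_H$.
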